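# Exact thresholds for the worst-case time to social balance (with an application to XOR-SAT)

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the triadic dynamics of Antal, Krapivsky and Redner, with an arbitrary parameter $p\in(0,1)$, on graphs in which every edge lies in exactly two triangles and whose triadic dual is connected. Time is the expected number of sign changes from the worst initial state, and $n$ is the number of triangles. The results are as follows.

1. Between annihilations the dynamics is reversible, and is a worm process for an Ising model.
2. On the periodic triangular lattice the time to social balance changes order at exactly $p_c=2\sqrt3-3=0.4641\ldots$ It is $\Theta(n)$ for $p>p_c$ and $\Omega(n\log n)$ for $p<p_c$.
3. For $p\ge1/3$ the time is $O(n^3)$ on every graph in the class. For $p>1/2$ it is $\Theta(n)$.
4. The value $1/3$ is sharp: for each $p<1/3$ the time is exponential on a family of planar triangulations of bounded degree.

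It follows that any fixed bias between the two truth values makes the random walk algorithm exponentially slow on some satisfiable 2-regular instances of 3-XOR-SAT.

## 1. Introduction

The triadic dynamics [2] models the approach of a signed network to balance in the sense of Heider. It repeatedly repairs an imbalanced triangle by changing one sign, and a parameter $p$ measures its preference for turning enemies into friends.

Istrate [9] observed that when every edge lies in two triangles and $p=1/3$, the imbalanced triangles perform annihilating random walks. He deduced a cubic bound on the convergence time. The later analysis of Istrate, Bonchiş and Marin [10] allows more general networks, but it also concerns $p=1/3$. For other values of $p$ a walker is steered by the signs it meets and rewrites them as it goes, so the positions of the walkers are no longer a Markov chain.

Yet the interesting behaviour occurs at those other values. In simulations on the triangular lattice, Radicchi, Vilone and Meyer-Ortmanns [17] found a transition between slow and fast convergence at $p=0.4625(5)$. We know of no derivation of a critical value for this lattice, rigorous or otherwise.

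We ask whether the rewritten signs have an equilibrium of their own, and whether it governs the time to balance. Both answers are positive. The equilibrium is an Ising model with edge weight $x=(1-p)/(2p)$, and its susceptibility determines the convergence time up to polynomial factors (Theorem 1). The critical weight $x=1/\sqrt3$ of the honeycomb lattice gives $p_c=2\sqrt3-3$ (Theorem 2). The weight $x=1$, where ferromagnetism ends, gives $p=1/3$. Thus the case treated in [9] is exactly the endpoint of the range in which a polynomial bound holds for the whole class (Theorems 1 and 3).

Our notion of time is that of [9]. The experiments in [17] start from random signs, count sweeps, and locate the transition by a percolation statistic of the final state. Their estimate is $0.0016$ below $p_c$, which is about three times its quoted error. We do not prove that their observables change behaviour at $p_c$.

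The worm process is due to Prokof'ev and Svistunov [16]; see [14] for its use on the honeycomb lattice. Collevecchio et al. [5] proved that it mixes rapidly for ferromagnets, using the path-exchange method of Jerrum and Sinclair [11]. Tobias, Breuckmann and Placke [21] bound its mixing time in terms of susceptibilities. We borrow the exchange method. Those papers give polynomial bounds for reversible chains with at most two defects. Here the number of defects is arbitrary, annihilation is irreversible, and we need a linear bound all the way to the critical point. For that purpose we localize the exchange, in the spirit of the finite-volume criteria of Simon [19], Lieb [13], and Duminil-Copin and Tassion [6].

## 2. Preliminaries

**Definition 1.** A *2-regular triadic simplex* is a finite simple graph $G$ in which every edge lies in exactly two triangles. Its *triadic dual* $H$ has the triangles as vertices, two of them being adjacent when they share an edge. We always assume that $H$ is connected.

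Thus $H$ is a simple cubic graph. We write $n$ for its number of vertices and $d$ for its graph distance. We identify the edge sets of $G$ and $H$ and call this set $E$, so $|E|=3n/2$.

A *state* is the set $F\subseteq E$ of negative edges. The imbalanced triangles, or *defects*, form the set $\partial F$ of vertices of $H$ with odd degree in $F$. Their number is even. Let $\Omega_k$ be the set of states with $k$ defects, and let $\oplus$ denote symmetric difference.

**Definition 2.** One step of the *triadic dynamics* picks a uniformly random defect and flips one of its edges. If the defect has one negative edge, that edge is chosen with probability $p$, and each of the others with probability $(1-p)/2$. If it has three negative edges, the choice is uniform. The *time to social balance* $\tau_{SB}(G)$ is the maximum over initial states of the expected number of steps needed to reach $\Omega_0$.

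Throughout, $p\in(0,1)$ is fixed and
$$x=\frac{1-p}{2p}.$$
Positive constants $c,C$ may change from line to line. They, and the constants implicit in $O,\Omega,\Theta,\asymp$, depend only on $p$ unless stated otherwise.

**Definition 3.** For a subgraph $B$ of $H$ put
$$Z_B(S)=\sum_{F\subseteq E(B),\ \partial F=S}x^{|F|},\qquad g_B(u,v)=\frac{Z_B(\{u\}\oplus\{v\})}{Z_B(\emptyset)}.$$
We omit the subscript when $B=H$. The *susceptibility* is $\chi=\max_v\sum_u g(u,v)$.

For $x\le1$, $g_B$ is the two-point function of the Ising ferromagnet on $B$ with $\tanh\beta=x$. We use two classical facts about it.

- **(I1)** If $x\le1$, then $g_B(u,v)\le1$, and $g_B(u,v)$ is nondecreasing in $B$ (Griffiths' inequalities; see [7]).
- **(I2)** If $x<1/\sqrt3$, then $g_B(u,v)\le Ce^{-c\,d(u,v)}$ for every finite subgraph $B$ of the infinite honeycomb lattice ([1]; see [4, Example 2 and Theorem 4.4]).

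We also measure the response to a single disturbance.

**Definition 4.** Draw $A\in\Omega_0$ with probability proportional to $x^{|A|}$, and flip a uniformly random edge. The *repair time* $\rho(G)$ is the expected number of steps the dynamics then needs to return to $\Omega_0$.

## 3. Connection with the Ising model

Flipping an edge $uv$ of $H$ at a defect $u$ either moves the defect to $v$ or annihilates it with a defect at $v$. So the transition matrix consists of blocks $Q_k$, from $\Omega_k$ to itself, and blocks $R_k$, from $\Omega_k$ to $\Omega_{k-2}$.

For $u\in\partial F$, let $s_u(F)=1+2x$ if $u$ has one negative edge, and $s_u(F)=3$ if it has three. Define
$$w(F)=x^{|F|}\prod_{u\in\partial F}s_u(F).$$

**Proposition 1.** *For every even $k\ge2$, $Q_k$ is self-adjoint on $\ell^2(\Omega_k,w)$.*

**Proof.** Since $p=1/(1+2x)$, a chosen defect $u$ flips each of its negative edges with probability $1/s_u$, and each of its positive edges with probability $x/s_u$. If $e=uv$ with $u\in\partial F$ and $v\notin\partial F$, then
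$$w(F)\,Q_k(F,F\oplus e)=\frac1k\,x^{|F\cup\{e\}|}\prod_{y\in\partial F\setminus\{u\}}s_y(F).$$
The reverse move gives the same expression. ♦

Inner products and norms on $\Omega_k$ refer to $w$. Put $\lambda_k=1-\|Q_k\|$. This is positive, because an annihilation can be reached from every state. Extend any $f:\Omega_k\to\mathbb R$ by zero to the other states, and set
$$D(f)=\sum_{F\in\Omega_k}w(F)\sum_{u\in\partial F}\ \sum_{e\ni u}\bigl(f(F)-f(F\oplus e)\bigr)^2.$$
By Proposition 1, $\langle f,(I-Q_k)f\rangle\asymp D(f)/k$. Since $Q_k$ is nonnegative, its norm is its largest eigenvalue. Hence
$$\lambda_k\asymp\min_{f\ne0}\frac{D(f)}{k\|f\|^2}.\tag{1}$$

The first assertion below is a form of Kac's return-time formula.

**Proposition 2.** *We have $\rho(G)\asymp\frac1n\sum_{u\ne v}g(u,v)$ and $c\,\rho(G)\le1/\lambda_2\le\tau_{SB}(G)$.*

**Proof.** On $\Omega_2$, let $h=(I-Q_2)^{-1}\mathbf 1$ be the expected absorption time, and let $\kappa=(I-Q_2)\mathbf 1$ be the probability of annihilation in one step. Self-adjointness gives
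$$\langle\kappa,h\rangle=\langle\mathbf 1,\mathbf 1\rangle\asymp Z(\emptyset)\sum_{u\ne v}g(u,v).$$
The states with $\kappa>0$ are the states $A\oplus e$ with $A\in\Omega_0$ and $e\in E$, and this representation is unique. For them $\kappa\asymp1$ and $w(A\oplus e)\asymp x^{|A|}$. Thus $\langle\kappa,h\rangle\asymp nZ(\emptyset)\rho$, which proves the first assertion.

Likewise $\lambda_2\langle\mathbf 1,\mathbf 1\rangle\le\langle\kappa,\mathbf 1\rangle\asymp nZ(\emptyset)$, so $\rho\le C/\lambda_2$. Finally, start from the distribution given by a nonnegative left eigenvector of $Q_2$ with eigenvalue $1-\lambda_2$. The absorption time is then geometric with mean $1/\lambda_2$. ♦

## 4. Time to social balance on a 2-regular triadic simplex

**Theorem 1.** *Let $G$ be a 2-regular triadic simplex with $n$ triangles.*

1. *For every $p\in(0,1)$, $\ c\chi/n\le\tau_{SB}(G)\le Cn^2\chi\log n$.*
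2. *On any family with $\chi=O(n)$ we have $\tau_{SB}(G)=O(n^3)$. If $p\ge1/3$, this holds uniformly over all $G$.*
3. *If $p>1/2$, then $\tau_{SB}(G)=\Theta(n)$.*

**Proof.** We use three propositions. The first turns bounds on the $\lambda_k$ into a bound on time. It pays for the unfavourable initial state only once, not after each annihilation.

**Proposition 3.** *Let $a>b\ge0$ be even, and suppose $\lambda_k\ge\lambda>0$ for all even $k$ with $b<k\le a$. From any state of $\Omega_a$, the time $T$ to reach $\Omega_b$ satisfies*
$$\mathbb E T\le\frac C\lambda\Bigl(n+(a-b)\log\frac1\lambda\Bigr).$$

**Proof.** A state $F'\in\Omega_{k-2}$ has at most $3n/2$ predecessors $F\in\Omega_k$. Each has $R_k(F,F')\le2/k$ and $w(F)\le Cw(F')$. By Cauchy–Schwarz,
$$\|R_kf\|^2\le\sum_{F,F'}w(F)R_k(F,F')f(F')^2\le C\,\frac nk\,\|f\|^2.$$
The factors $n/k$ are at least 1, and their product over all even $k$ with $2\le k\le n$ is at most $e^{n/2}$.

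Let $z=1+\lambda/2$, so that $z\|Q_k\|\le1-\lambda/2$. The functions $f_k(F)=\mathbb E_Fz^T$ on $\Omega_k$ satisfy $f_b=\mathbf 1$ and
$$f_k=z(I-zQ_k)^{-1}R_kf_{k-2},\qquad\|z(I-zQ_k)^{-1}\|\le3/\lambda.$$
There are $2^{3n/2}$ states, and all weights lie between $C^{-n}$ and $C^n$. Therefore
$$f_a(F)\le\|f_a\|/\sqrt{w(F)}\le C^n\lambda^{-(a-b)/2}.$$
Jensen's inequality and $\log z\ge\lambda/3$ finish the proof. ♦

To bound $\lambda_k$ we exchange paths with an auxiliary balanced state. Let $F\in\Omega_k$, $A\in\Omega_0$ and $M=F\oplus A$, so that $\partial M=\partial F$. Let $v_0,\dots,v_\ell$ be a simple path in $M$ that starts at a defect of $F$ and has no defect in its interior. Let $F_j$ and $A_j$ be obtained by flipping its first $j$ edges in $F$ and in $A$. Then
$$F_j\oplus A_j=M,\qquad|F_j|+|A_j|=|F|+|A|,\qquad\partial A_j=\{v_0\}\oplus\{v_j\}.$$
If $v_\ell$ is a defect, then $F_\ell\in\Omega_{k-2}$. In all other cases $F_j\in\Omega_k$, and only the factor $s$ of the moving defect changes. In those cases
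$$w(F)x^{|A|}\le\mu\,w(F_j)x^{|A_j|},\qquad\mu=\max\Bigl\{\frac3{1+2x},\frac{1+2x}3\Bigr\}.\tag{2}$$

**Proposition 4.** *For every $p$ and every even $k\ge2$, $\ \lambda_k\ge ck/(n\chi)$.*

**Proof.** An edge set $M$ with $k$ odd vertices contains $k/2$ edge-disjoint simple paths with both ends in $\partial M$. After shortening them we may assume that no interior vertex is in $\partial M$. Fix such a family of oriented paths for each $M$. Their lengths sum to at most $3n/2$, so the reciprocals of the lengths sum to at least $k^2/(6n)$.

For each path of $M=F\oplus A$ we have $f(F_\ell)=0$, whence
$$\frac{f(F)^2}{\ell}\le\sum_{j<\ell}\bigl(f(F_j)-f(F_{j+1})\bigr)^2.$$
Sum over the paths, multiply by $w(F)x^{|A|}$, sum over $F$ and $A$, and apply (2).

A term on the right is determined by $F_j$, $v_j$, the edge $v_jv_{j+1}$, and $A_j$. Indeed, $F_j\oplus A_j$ determines the paths, and the edge determines both the path and $j$. For fixed $F_j$, $v_j$ and edge, the sum of $x^{|A_j|}$ is at most
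$$\sum_uZ(\{u\}\oplus\{v_j\})\le\chi Z(\emptyset).$$
We obtain $\frac{k^2}{6n}\|f\|^2\le\mu\chi D(f)$. Now apply (1). ♦

For an integer $R\ge1$, let $B(u)$ be the subgraph of $H$ induced by the ball of radius $R$ about $u$. Define
$$\varphi_R=\max_v\sum_{u:\,d(u,v)=R}g_{B(u)}(u,v).$$

**Proposition 5.** *If $x\le1$ and $\varphi_R\le1/12$, then $\lambda_k\ge c\,4^{-R}$ for all even $k\ge2$. Consequently $\tau_{SB}(G)=\Theta(n)$, with constants depending on $p$ and $R$.*

**Proof.** Each ball has at most $V=3\cdot2^R$ vertices. For every edge set $M$ and every $u\in\partial M$, fix a simple path in $M$ from $u$ to another vertex of $\partial M$. Stop it when it first meets another vertex of $\partial M$ or reaches distance $R$ from $u$. The stopped path lies in $B(u)$ and has length $\ell\le V$.

Take $F\in\Omega_k$, $u\in\partial F$, and $A\subseteq E(B(u))$ with $\partial A=\emptyset$. Along the path belonging to $(F\oplus A,u)$,
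$$f(F)^2\le2V\sum_{j<\ell}\bigl(f(F_j)-f(F_{j+1})\bigr)^2+2f(F_\ell)^2.\tag{3}$$
The last term vanishes unless $F_\ell\in\Omega_k$. In that case $v_\ell\in\partial F_\ell$ and $d(u,v_\ell)=R$.

Multiply (3) by $w(F)x^{|A|}/Z_{B(u)}(\emptyset)$ and sum over $F,u,A$. The left side becomes $k\|f\|^2$. On the right, apply (2). The data $(F_j,v_j,u,A_j)$ determine $F$, $A$ and $j$, and $A_j\subseteq E(B(u))$. So summation over $A_j$ contributes at most $g_{B(u)}(u,v_j)$. Summation over $u$ then contributes at most $V$ in the difference terms, by (I1), and at most $\varphi_R$ in the last term. Thus
$$k\|f\|^2\le2\mu V^2D(f)+2\mu\varphi_R\,k\|f\|^2.$$
Since $\mu\le3$, the last term is at most half the left side, and (1) gives the bound on $\lambda_k$.

Proposition 3 now gives $\tau_{SB}=O(n)$. The all-negative state has $n$ defects, so it needs at least $n/2$ steps. ♦

We return to the theorem. In part 1, the lower bound follows from Proposition 2 and $\rho\ge1$. For the upper bound, note that $\chi\le C^n$. Propositions 3 and 4 then bound the expected time spent in $\Omega_k$ by $Cn^2\chi/k$, and we sum over $k$.

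In part 2 we have $\lambda_k\ge ck/n^2$. Apply Proposition 3 twice. The levels $k>\sqrt n$ take expected time $O(n^{5/2}\log n)$, with $\lambda=cn^{-3/2}$. The remaining levels take $O\bigl(n^2(n+\sqrt n\log n)\bigr)=O(n^3)$. If $p\ge1/3$, then $x\le1$, and $\chi\le n$ by (I1).

In part 3 we have $x<1/2$. An edge set with odd vertices $u,v$ is the disjoint union of a simple path from $u$ to $v$ and an even subgraph. So $g_B(u,v)$ is at most the sum of $x^{|\gamma|}$ over such paths $\gamma$, and
$$\varphi_R\le\sum_{\ell\ge R}3\cdot2^{\ell-1}x^\ell.$$
This is below $1/12$ for some $R=R(p)$, and Proposition 5 applies. ♦

## 5. The critical point on the triangular lattice

For $m,N\ge4$, let $\mathbb T_{m,N}$ be the graph on $\mathbb Z_m\times\mathbb Z_N$ with steps $\pm(1,0)$, $\pm(0,1)$, $\pm(1,1)$, drawn on a flat torus with equilateral faces. It is a 2-regular triadic simplex. Its dual is a periodic honeycomb lattice, which is vertex-transitive.

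**Theorem 2.** *Let $G=\mathbb T_{L,L}$, $n=2L^2$ and $p_c=2\sqrt3-3$.*

1. *If $p_c<p<1$, then $\tau_{SB}(G)=\Theta(n)$ and $\rho(G)=\Theta(1)$.*
2. *If $0<p<p_c$, then $cn\log n\le\tau_{SB}(G)\le Cn^3$ and $\rho(G)=\Theta(n)$.*
3. *If $p=p_c$, then $\rho(G)\ge c\sqrt n$.*

*In particular, the repair time is bounded if and only if $p>p_c$.*

Part 2 includes the range $x>1$, where (I1) is not available. We use determinants instead.

### 5.1 The Kac–Ward formula

Let $G=\mathbb T_{m,N}$. Define a matrix $J$ indexed by the directed edges of $G$. If $b$ follows $a$ without backtracking, with turning angle $\alpha\in(-\pi,\pi)$, put $J(a,b)=e^{i\alpha/2}$. All other entries are zero. Let $S_F$ be the diagonal matrix of edge signs in the state $F$. For $t\in\mathbb C$ put
$$K_F(t)=I-tS_FJ,\qquad X_F(t)=\sum_\Gamma\operatorname{sgn}(\Gamma)(-1)^{|\Gamma\cap F|}t^{|\Gamma|}.$$
Here $\Gamma$ runs over the even subgraphs of $G$ itself, not of $H$. The sign $\operatorname{sgn}(\Gamma)$ is $1$ if $\Gamma$ is null-homologous modulo 2, and $-1$ otherwise. The Kac–Ward formula on the torus ([3]; [4, Proposition 2.1]) is a polynomial identity in the edge weights. It gives
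$$\det K_F(t)=X_F(t)^2.\tag{4}$$

For $h=(h_1,h_2)\in\{0,1\}^2$, choose a balanced state $F_h$ that has parity $h_1$ on the horizontal cycles of $G$ and parity $h_2$ on the vertical ones. Take $F_{00}=\emptyset$ and $F_{11}=F_{10}\oplus F_{01}$. Fourier transformation [4, Lemma 4.1] gives
$$X_{F_h}(t)^2=\prod_{e^{im\theta}=(-1)^{h_1}}\ \prod_{e^{iN\theta'}=(-1)^{h_2}}\Delta(t,\theta,\theta'),\tag{5}$$
where $\Delta$ is the classical $6\times6$ determinant of the triangular lattice [15]:
$$\Delta=(1+t^2)^3+8t^3-2t(1-t^2)^2\bigl(\cos\theta+\cos\theta'+\cos(\theta+\theta')\bigr).$$
The sum of cosines ranges over $[-3/2,3]$. At these two ends $\Delta$ equals $(1+t)^4(1-t+t^2)$ and $(1+t)^2(1-4t+t^2)^2$, respectively. Therefore
$$\Delta>0\quad\text{for all real }\theta,\theta'\text{ whenever }-1<t<2-\sqrt3.\tag{6}$$

The value of $t$ relevant to the dynamics is
$$t_p=\frac{1-x}{1+x}=\frac{3p-1}{1+p}.$$
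It lies in the interval in (6) exactly when $p<p_c$.

Let $\operatorname{wt}[F]$ be the sum of $x^{|F'|}$ over the *switching class* of $F$, that is, over the states $F'$ for which $F\oplus F'$ is a cut of $G$. There is a number $c_0=c_0(p,m,N)>0$ such that
$$\operatorname{wt}[F]=c_0\Bigl(\tfrac12\sum_hX_{F\oplus F_h}(t_p)-X_F(t_p)\Bigr),\qquad Z(\partial F)=c_0\sum_hX_{F\oplus F_h}(t_p).\tag{7}$$
Indeed, the indicator of the switching class is the average of $(-1)^{|\Gamma\cap(F\oplus F')|}$ over $\Gamma$. Summing against $x^{|F'|}$ gives $\operatorname{wt}[F]=c_0\sum_\Gamma(-1)^{|\Gamma\cap F|}t_p^{|\Gamma|}$. Also, $\sum_h(-1)^{|\Gamma\cap F_h|}$ equals 4 if $\Gamma$ is null-homologous and 0 otherwise. This proves the first identity. The second follows by adding the four classes with defect set $\partial F$.

### 5.2 Proof of Theorem 2

We first show that below $p_c$ two distant defects essentially do not attract each other. For $x\le1$ this is a form of the classical long-range order of the honeycomb ferromagnet. In general $g$ is a disorder correlation in the sense of Kadanoff and Ceva [12], and the following proof covers both ranges.

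**Proposition 6.** *For $0<p<p_c$ there is $g_\infty>0$ such that, on every $\mathbb T_{L,L}$,*
$$|g(u,v)-g_\infty|\le Ce^{-c\,d(u,v)}.$$

**Proof.** We may assume that $L$ is large. By (6), there is a bounded convex open set $U\subset\mathbb C$ containing $0$ and $t_p$, such that $|\Delta|\ge c$ whenever $t\in U$ and $|\operatorname{Im}\theta|,|\operatorname{Im}\theta'|\le c$. So the Fourier coefficients of the inverse of the $6\times6$ symbol decay exponentially. Periodizing them gives
$$|K_\emptyset(t)^{-1}(a,b)|\le Ce^{-c\operatorname{dist}(a,b)}\qquad(t\in U).\tag{8}$$

*Step 1: if $|\partial F|\le2$, then $|X_F/X_\emptyset|\le C$ on $U$.*

For a directed edge $b$, let $r(b)$ be the minimum of $L/10$ and the distance in $G$ from its tail to the vertices of the defects. The vertices at distance less than $r(b)$ from the tail span a hexagon with balanced faces. On this hexagon the edge signs have the form $\sigma(y)\sigma(y')$ for some vertex signs $\sigma$. Extend $\sigma$ by $1$, and let $\Phi_b$ be the diagonal matrix with entries $\sigma(\operatorname{tail}a)$. Then $K_F$ and $\Phi_bK_\emptyset\Phi_b$ have the same row $a$ for every edge $a$ of the hexagon.

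Let $Y(t)$ be the matrix whose column $b$ is column $b$ of $\Phi_bK_\emptyset(t)^{-1}\Phi_b$. It is holomorphic on $U$. Write $\|\cdot\|_1$ for the trace norm and a prime for $d/dt$. Uniformly on $U$,
$$\|Y\|\le C,\qquad\|I-K_FY\|_1\le C,\qquad\bigl|\operatorname{Tr}(K_F'Y)-\operatorname{Tr}(K_\emptyset'K_\emptyset^{-1})\bigr|\le C.\tag{9}$$
The first bound holds because (8) bounds the absolute row and column sums of $Y$. For the second, column $b$ of $I-K_FY$ equals $(\Phi_bK_\emptyset\Phi_b-K_F)Y(\cdot,b)$. By (8) its norm is at most $Ce^{-cr(b)}$, and these norms have bounded sum. For the third, the two diagonal entries at $b$ agree when $r(b)\ge2$, which leaves boundedly many bounded entries.

The matrix $K_F$ need not be invertible, so we use an auxiliary flow, reminiscent of quasi-adiabatic continuation [8]. Solve
$$W'=-YK_F'W,\qquad W(0)=I$$
on $U$. Since $\|K_F'\|\le5$, Gronwall's inequality gives $\|W\|\le C$. Moreover
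$$(K_FW)'=(I-K_FY)K_F'W.$$
Hence $\|K_FW-I\|_1\le C$, and so $|\det(K_FW)|\le e^C$. On the other hand $(\log\det W)'=-\operatorname{Tr}(K_F'Y)$, so (9) gives $|\det W\det K_\emptyset|\ge c$. Dividing and using (4) proves the claim.

*Step 2: convergence.*

We use the Schwarz lemma, transported by a Riemann map, in the following form. If a function is holomorphic and bounded by $C$ on a bounded convex domain, and vanishes to order $j$ at $0$, then it is $O(e^{-cj})$ on any fixed compact subset.

An even subgraph that is not null-homologous has at least $L$ edges. So $X_{F_h}/X_\emptyset-1$ vanishes to order at least $L$ at $0$. Fix a convex open set $U'$ containing $0$ and $t_p$, with closure in $U$. By Step 1,
$$X_{F_h}/X_\emptyset=1+O(e^{-cL})\quad\text{on }U'.\tag{10}$$
For $\partial F=\{u,v\}$, the function
$$g_{uv}(t)=\frac{\sum_hX_{F\oplus F_h}(t)}{\sum_hX_{F_h}(t)}$$
is therefore holomorphic and uniformly bounded on $U'$. By (7), $g_{uv}(t_p)=g(u,v)$.

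Near $0$, (4) gives
$$\log\frac{X_F}{X_\emptyset}=\sum_{j\ge1}\frac{t^j}{2j}\operatorname{Tr}\bigl(J^j-(S_FJ)^j\bigr).$$
The $j$th term is a sum over the closed walks of length $j$ whose product of signs is $-1$. Suppose $j<c\,d(u,v)$, with $c$ small. Then a closed walk of length $j$ lifts to a closed walk in the plane, which winds around at most one lift of $u$ or $v$. Its sign is $-1$ exactly when that winding number is odd.

So the $j$th term is the sum of two planar contributions, one for each defect. All faces of the lattice are equivalent under translations and half-turns. Hence this term does not depend on $F,u,v$ or $L$. The same holds for each $F\oplus F_h$. Thus $g_{uv}$ agrees with one fixed formal power series up to order $c\,d(u,v)$.

Apply the Schwarz lemma on $U'$ to the difference of two such functions. Any two values of $g$ at pairs of distance at least $\ell$, even on different tori, differ by at most $Ce^{-c\ell}$. This proves the estimate, with some $g_\infty\ge0$.

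*Step 3: $g_\infty>0$.*

By (7) and (10), $\operatorname{wt}[F_h]/Z(\emptyset)\to1/4$ for each $h$. Take $A$ in the switching class of $F_{00}$ and $A'$ in that of $F_{10}$. The set $A\oplus A'$ is a disjoint union of cycles of $H$. One of them crosses every horizontal cycle of $G$, so it contains a path $\eta$ whose ends are at distance at least $cL$.

Choose $\eta$ as a function of $A\oplus A'$. The map $(A,A')\mapsto(A\oplus\eta,A'\oplus\eta)$ is then injective and preserves the total number of edges. Hence
$$\frac1{16}+o(1)\le\sum_{d(u,v)\ge cL}g(u,v)^2.$$
If $g_\infty$ were zero, the right side would tend to zero by Step 2. ♦

**Proof of Theorem 2.** By Proposition 2 and vertex-transitivity, $\rho\asymp\chi$. For $L>10R$, the number $\varphi_R$ equals its value on the infinite honeycomb lattice. Note also that $p>p_c$ is equivalent to $x<1/\sqrt3$.

*Part 1.* By (I2), $\varphi_R\le CRe^{-cR}\le1/12$ for some fixed $R$. Proposition 5 gives $\tau_{SB}=\Theta(n)$ and $\lambda_2\ge c$. Proposition 2 then gives $\rho=\Theta(1)$.

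*Part 2.* Proposition 6 gives $\chi\asymp n$. Hence $\rho\asymp n$, and $\tau_{SB}=O(n^3)$ by Theorem 1.

For the lower bound, put $f(F)=\log d(u,v)$ when $\partial F=\{u,v\}$. This function vanishes whenever an annihilation is possible, and one step changes it by at most $2/d(u,v)$. By Proposition 6, for large $L$,
$$D(f)\le CZ(\emptyset)\sum_{u\ne v}d(u,v)^{-2}\le CZ(\emptyset)\,n\log n,\qquad\|f\|^2\ge cZ(\emptyset)\,n^2\log^2n.$$
By (1) and Proposition 2, $\tau_{SB}\ge1/\lambda_2\ge cn\log n$.

*Part 3.* At $p_c$ the planar value of $\varphi_R$ is at least $1/12$ for every $R$. Otherwise, by continuity in $x$, Proposition 5 would give linear time for some $p\in(1/3,p_c)$, contradicting part 2. By (I1),
$$\chi\ge\sum_{1\le R<L/10}\varphi_R\ge cL$$
for large $L$. ♦

## 6. The case $p<1/3$ on planar triangulations

**Definition 5.** For $m\ge4$ and $N\ge1$, the *capped tube* $C_{m,N}$ consists of the triangular lattice on $\mathbb Z_m\times\{0,\dots,N\}$ and two further vertices. One is joined to every vertex of the first ring, and the other to every vertex of the last ring.

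This planar triangulation is a 2-regular triadic simplex with $n=2m(N+1)$ triangles. Its degrees are at most $\max\{m,6\}$.

**Theorem 3.** *For every $p\in(0,1/3)$ there are $m\ge4$ and $c>0$ such that $\tau_{SB}(C_{m,N})\ge e^{cn}$ for all large $N$.*

The proof shows that two defects prefer to sit at opposite ends of the tube. The circumference has to be chosen with care, because the sign of their interaction oscillates with $m$, as correlations do in the triangular antiferromagnet [20].

**Proof.** Fix the sets $\alpha,\beta$ of negative edges on two consecutive rings. If $|\alpha|\equiv|\beta|\pmod2$, exactly two choices of signs on the connecting edges balance all the triangles between the rings. Otherwise no choice does.

For $i\in\{0,1\}$, define a matrix $M_i$ indexed by the ring patterns of parity $i$. Its entry at $(\alpha,\beta)$ is the sum, over these two choices, of $x^{|\beta|+\nu}$, where $\nu$ is the number of negative connecting edges. All entries are positive. Let $\Lambda_i$ be its Perron eigenvalue.

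Similarly, a cap with no defect admits two sign choices for each even ring pattern. A cap with one prescribed defect admits two for each odd pattern. So for triangles $u,v$ in opposite caps,
$$g(u,v)\asymp(\Lambda_1/\Lambda_0)^N,$$
with constants depending on $m$ and $p$. By Theorem 1, it suffices to find $m\ge4$ with $\Lambda_1>\Lambda_0$.

Write $t=t_p\in(-1,0)$. On the torus $\mathbb T_{m,N}$ we have $\operatorname{Tr}M_i^N=\operatorname{wt}[F_{i0}]+\operatorname{wt}[F_{i1}]$. By (7),
$$\frac{\operatorname{Tr}M_1^N}{\operatorname{Tr}M_0^N}=\frac{X_{F_{00}}(t)+X_{F_{01}}(t)}{X_{F_{10}}(t)+X_{F_{11}}(t)}.$$
All four terms are positive, since each $X_{F_h}$ equals 1 at $0$ and has no zero in $[t,0]$. For $z=e^{i\theta}$ define
$$\varepsilon(z)=\frac1{2\pi}\int_0^{2\pi}\log\Delta(t,\theta,\theta')\,d\theta'=a_0+\sum_{j\ge1}a_j(z^j+z^{-j}).$$
The coefficients $a_j$ are real. Letting $N\to\infty$ in (5), we get
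$$\log\frac{\Lambda_1}{\Lambda_0}=\frac12\sum_{z^m=1}\varepsilon(z)-\frac12\sum_{z^m=-1}\varepsilon(z)=2mb_m,\qquad b_m=\sum_{l\ge1\text{ odd}}a_{lm}.$$
The theorem therefore follows from the next statement.

**Proposition 7.** *For every $t\in(-1,0)$ there is $m\ge4$ with $b_m>0$.*

**Proof.** Put $q=(1+t^2)^3+8t^3$ and $s=-t(1-t^2)^2>0$. By (6), $q>3s$. We have
$$\Delta=q+2s\cos\theta+4s\cos(\theta/2)\cos(\theta'+\theta/2).$$
For $a>|b|$, the mean of $\log(a+b\cos\theta')$ is $\log\bigl((a+\sqrt{a^2-b^2})/2\bigr)$. So, with $\zeta=z+1/z$, the number $y=e^{\varepsilon(z)}$ is the larger root of
$$y^2-(q+s\zeta)y+s^2(2+\zeta)=0.\tag{11}$$
For real $\zeta\ge-2$ the discriminant is greater than
$$s^2\bigl((3+\zeta)^2-4(2+\zeta)\bigr)=s^2(1+\zeta)^2\ge0,$$
and the larger root is positive. Hence $\varepsilon$ is analytic near the unit circle and continues analytically along the positive real axis.

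It follows that $\psi(z)=\sum_{j\ge1}a_jz^j$ has radius of convergence $r>1$. The identity $\psi(z)=\varepsilon(z)-a_0-\psi(1/z)$ continues $\psi$ analytically along $[1,\infty)$.

We claim that $r<\infty$. Otherwise $y=\exp(a_0+\psi(z)+\psi(1/z))$ is holomorphic and has no zeros on $\mathbb C\setminus\{0\}$. By (11) it has at most poles at $0$ and $\infty$, so it is a monomial. It is invariant under $z\mapsto1/z$, so it is constant. Comparing coefficients of $\zeta$ in (11) gives $y=s$ and then $q=3s$, a contradiction.

Since $a_j=O(r^{-2j/3})$, we have $b_m-a_m=O(r^{-2m})$. So $\sum b_mz^m$ also has radius of convergence $r$ and is regular at $z=r$. By Pringsheim's theorem, a power series whose coefficients are eventually nonpositive is singular at the positive point of its circle of convergence. Hence $b_m>0$ for infinitely many $m$. ♦

This completes the proof of Theorem 3. ♦

## 7. Application to 3-XOR-SAT

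The triadic dynamics can be read as a local search for XOR-SAT [18, 9]. Consider formulas in which each equation has three variables, each variable occurs in exactly two equations, and no two equations share two variables. In the terminology of [9] these are *reduced* and *2-regular*.

**Definition 6.** For $x>0$, the algorithm *BiasedWalk*$(x)$ repeats the following step until the formula is satisfied. It picks a uniformly random violated equation and flips one of its variables. A variable is chosen with weight 1 if its current value is 1, and with weight $x$ if its current value is 0.

BiasedWalk$(1)$ is the RandomWalk algorithm. On satisfiable connected formulas of this kind it takes at most cubic expected time [9, Theorem 5]. No other fixed value of $x$ admits a polynomial guarantee.

**Theorem 4.** *For every $x>0$ with $x\ne1$ there is a family of satisfiable, connected, reduced, 2-regular 3-XOR formulas with $n\to\infty$ equations on which BiasedWalk$(x)$, started from a suitable assignment, takes expected time $e^{\Omega(n)}$.*

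**Proof.** Let $x>1$. Take a variable for each edge of $C_{m,N}$, and require the three variables of each triangle to sum to 0. On this formula the algorithm is the triadic dynamics with $p=1/(1+2x)<1/3$, so Theorem 3 applies for a suitable $m$.

For $x<1$, make every right-hand side equal to 1. Complementing all variables restores the homogeneous formula and replaces $x$ by $1/x$. ♦

## 8. Conclusions

On a 2-regular triadic simplex, the worst-case time to social balance is controlled by an equilibrium Ising model, although the dynamics is irreversible. This yields two exact thresholds: $1/3$ for polynomial convergence on the whole class, and $2\sqrt3-3$ for linear convergence on the triangular lattice.

Several questions remain. On the lattice we have not determined the order of $\tau_{SB}$ at $p_c$, and below $p_c$ our bounds $n\log n$ and $n^3$ are far apart. We also do not know whether $1/2$ is the exact threshold for linear convergence on the whole class. Finally, it would be interesting to decide whether the percolation transition of the final state observed in [17] takes place at $p_c$.
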